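# Local Monte-Carlo Inference in Factored Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a factored semi-Markov process every state variable carries a random clock, which restarts whenever the variable or one of its parents changes. We ask how much of such a network must be examined to predict one variable at time $T$. The classical answer for Markov networks depends on bounded transition rates, which general clocks do not have. We prove that for any finite collection of time densities, and any graph with at most $d$ parents per variable, influence spreads at a finite speed. This gives additive $\epsilon\delta$ estimates at a worst-case cost independent of the number of variables. We then consider all networks whose holding-time densities are bounded by $\lambda$. Here influence can accelerate. For large $\lambda T$, the greatest distance it can cover is of order $R=d(\lambda T)^2/\log(\lambda T)$, and the optimal cost of prediction to constant accuracy is $e^{\Theta(R)}$. An exact sampler attains the upper bound. The lower bound holds for every algorithm, even on trees.

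## 1 Introduction

Continuous-time Bayesian networks [10] describe a large Markov process through local transition rates. Hauskrecht [7] extended them to arbitrary time densities by giving each variable a clock that its parents can reset. He showed that, for any time density with a finite mean, a simulation can be cut off after a limited number of transitions. For factored models he noted that resets may cascade, and he analyzed the two extremes of independent and fully dependent variables. In both cases all $k$ variables are simulated. We study general sparse graphs and ask whether the factorization can remove $k$ from the cost altogether.

For Markov networks it can. With rates at most $\lambda$ and at most $d$ parents per variable, Harris's construction [6] confines influence to distance $O(d\lambda T)$. Tracing dependencies backward then gives a local sampler, as in [3, 9]. Thinning [8, 11] extends the argument to clocks with a bounded *hazard rate* $f/(1-F)$. The closest results we know for non-Markov networks likewise assume bounded intensities [4, 5] or a Lipschitz intensity of Hawkes type [1]. Inference and learning for a related clock model are studied in [2].

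Bounded hazard is a real restriction. It fails for every density of bounded support, for Gamma densities of shape below one and, over long horizons, for Gaussian densities. Locality itself can also fail. Take a chain of $k$ variables in which the clocks of variable $j$ are uniform on $[1+(j-1)/k,\,1+j/k]$. By time 2, variable $j$ has changed exactly when variable $j-1$ has not. No variable changes twice, yet freezing the first one reverses the fate of the last. A bound on the number of transitions therefore does not bound the spread of influence.

We prove two main results.

- **Any finite collection of time densities gives a finite speed.** No condition on hazards, moments or boundedness is needed. State prediction then has worst-case cost $O(e^{cT}\epsilon^{-2}\log(2/\delta))$, whatever the size of the network (Theorems 1 and 2).
- **A common bound $\lambda$ on the densities gives a range of order $d(\lambda T)^2/\log(\lambda T)$.** The optimal cost of prediction is exponential in this quantity (Theorems 3 and 4). The range is superlinear because a variable can try repeatedly to set its clock for a narrow future interval. The logarithm comes from the reset rule, since a failed try erases the clocks of the variable's children.

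We first describe the model. We then analyze an algorithm that truncates the network in space, give the exact sampler, and prove the matching lower bound.

## 2 Factored Semi-Markov Processes

### 2.1 Clocks and Resets

We use the model of [7]. A *network* has $k$ variables, each with a finite set of values and an initial value. Variable $i$ has a set $C(i)$ of at most $d$ parents, where $d\ge2$. Write $C[i]=C(i)\cup\{i\}$. Cycles are allowed, and the number of children is unrestricted.

- Variable $i$ is **reset** at time 0 and whenever a member of $C[i]$ changes. It then discards its clock and draws a new one, a pair $(y,\tau)$, from a law determined by $i$ and the current values of $C[i]$.
- If time $\tau$ passes without another reset, the clock expires and $i$ **fires**. It takes the value $y$, which differs from its current value.

The *holding-time density* is the marginal density of $\tau$. In the notation of [7] it is $\sum_{s_i'}P(s_i'|s_i,c(S_i))\,p(t|s_i,s_i',c(S_i))$. We also allow mass at $\tau=\infty$. Almost surely no two clocks expire together.

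The *age* of a clock is the time since it was drawn. We use a standard property of such processes. Given the trajectory up to a stopping time, the current clocks are independent, and each has its original law conditioned on $\tau$ exceeding its age. In particular, a clock can be **redrawn** from this conditional law without changing the law of the trajectory.

### 2.2 Time Models

We consider two assumptions.

- **Finite collection.** Every holding-time law is a mixture of fixed densities $f_1,\dots,f_m$ and the mass at infinity. The weights are arbitrary.
- **Bounded densities.** Every holding-time density is at most $\lambda$. The densities are otherwise arbitrary.

For a finite collection, let $F_l$ be the distribution function of $f_l$. Fix $\Delta>0$ with $F_l(\Delta)\le1/2$ for all $l$. For $0<h\le\Delta$ put

$$q_b(h)=\max_l\ \sup_{b\Delta\le x\le(b+1)\Delta}\big[F_l(x+h)-F_l(x)\big],\qquad \omega(h)=\sum_{b\ge0}q_b(h).$$

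Each $q_b(h)$ tends to zero with $h$, by uniform continuity. It is also at most $\sum_l[F_l((b+2)\Delta)-F_l(b\Delta)]$, which is summable in $b$. Thus $\omega(h)\to0$, and for every $\eta\in(0,1]$ we can choose $h$ with

$$(2d+3)\,\omega(h)\le\eta. \tag{1}$$

## 3 MC Algorithms for State Predictions

Fix a target variable $o$ and a value $v$. We want the probability $P(s_o(T)=v)$. An algorithm may *inspect* a variable to learn its parents, initial value and clock laws. Its *cost* is the number of inspections, random draws, and evaluations of densities or distribution functions. The *distance* of a variable is the length of a shortest directed path from it to $o$.

Sections 3.1 and 3.2 assume a finite collection. Sections 3.3 and 3.4 assume bounded densities.

### 3.1 Basic Monte Carlo Algorithm

The basic algorithm simulates the whole network. The first lemma controls cascades of resets on every graph. Call a clock *short* if $\tau\le h$.

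**Lemma 1** *Assume (1), and condition on the trajectory up to a finite stopping time $\sigma$. In $(\sigma,\sigma+h]$, each variable fires at most twice in expectation. The probability that it fires there with a short clock is at most $\eta$.*

**Proof.** Let $q=q_0(h)$, so that $(d+1)q\le1/2$. Stop the process after $M$ further firings. Let $\nu\le M$ be the largest expected number of firings of one variable in the interval.

A variable draws at most $(d+1)\nu$ clocks there in expectation, and each is short with conditional probability at most $q$. All of its firings, except possibly one from the clock held at $\sigma$, use these short clocks. Hence $\nu\le1+(d+1)q\nu$, and $\nu\le2$. Now let $M\to\infty$.

The clock held at $\sigma$ is short with conditional probability at most $q$. The second claim follows because $q+2(d+1)q\le\eta$. ■

Taking $\sigma=0,h,2h,\dots$ shows that the process does not explode. It also shows that one simulation has expected cost $O(kd\lceil T/h\rceil)$.

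### 3.2 MC Algorithm with Spatial Truncation

The *truncated network* $\mathcal N_r$ keeps the variables at distance at most $r$. Those at distance exactly $r$ are frozen at their initial values.

We couple a network with all its truncations. Give each variable a sequence of independent uniform random numbers, and generate its $n$th clock from its $n$th number.

#### Probability of a Truncation Error

An error can reach $o$ only through a long sequence of firings in a prescribed order. The conditional probability of the next firing may be close to one, so we cannot simply multiply bounds along the sequence. Instead we examine each long clock at an earlier time, when its age was below $\Delta$.

**Lemma 2** *Assume (1) and let $K=\lceil T/h\rceil$. For distinct variables $v_1,\dots,v_L$, the probability that there are times $t_1<\dots<t_L\le T$ with $v_j$ firing at $t_j$ is at most*

$$2^{2L+K+1}\eta^{(L-K)/2}.$$

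**Proof.** We may assume $L>K$. Put $T_0=0$, and let $T_j$ be the first firing of $v_j$ after $T_{j-1}$. The event in question is $T_L\le T$.

Cover $(0,T]$ by $K$ consecutive cells of the form $(c,c+h]$. On the event, all but at most $K$ indices $j$ have $T_{j-1}$ and $T_j$ in the same cell. Call such an index *short* if the clock expiring at $T_j$ is short, and *long* otherwise. At least $s=\lceil(L-K)/2\rceil$ indices are of one kind. Fix a set $J$ of $s$ indices, in one of at most $2^L$ ways.

*Short indices.* Whether $j$ is short is determined by the trajectory up to $T_j$. By Lemma 1, its conditional probability given the trajectory up to $T_{j-1}$ is at most $\eta$. So all indices in $J$ are short with probability at most $\eta^s$.

*Long indices.* Fix the cells $(c_j,c_j+h]$ containing $T_j$, for $j\in J$. They are nondecreasing in $j$, so there are at most $2^{L+K}$ choices. If $j$ is long, the expiring clock was already held at time $c_j$. Fix also the integer $b_j\ge0$ for which its age at $c_j$ lies in $[b_j\Delta,(b_j+1)\Delta)$. Then $v_j$ held the same clock at the deterministic time $u_j=c_j-b_j\Delta$, with age below $\Delta$.

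These choices specify an event about the trajectory. We may therefore compute its probability in a simulation that redraws the clock of $v_j$ at time $u_j$, for each $j\in J$. The event requires each redrawn clock to have age below $\Delta$ and an expiry time in $(c_j,c_j+h]$. Given all earlier draws, this has probability at most $2q_{b_j}(h)$, because the conditioning event has probability at least $1/2$.

Multiply these bounds in the order of the redraws and sum over the $b_j$. The result is at most $(2\omega(h))^s\le\eta^s$. The two cases together contribute at most $(2^L+2^{2L+K})\eta^s$. ■

**Theorem 1** *Fix $d$, a finite collection of time densities, and $\beta>0$. There are constants $A$ and $c$, depending only on these, such that for every network and all $T$ and $r$,*

$$P\big(\text{truncation to }\mathcal N_r\text{ changes the trajectory of }o\text{ on }[0,T]\big)\le Ae^{cT-\beta r}.$$

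**Proof.** Let $\sigma_i$ be the first time at which the two trajectories of $i$ differ. If $\sigma_i$ is finite, then $i$ fires at that time in at least one of the two networks.

If in addition $i$ has distance below $r$, some parent $u$ has $\sigma_u<\sigma_i$. Otherwise $i$ would have had the same resets and clocks in both networks before $\sigma_i$, and it would make the same transition in both.

Thus $\sigma_o\le T$ gives a path $o=w_0,w_1,\dots,w_{r-1}$ with $w_{j+1}\in C(w_j)$ and with $\sigma_{w_j}$ strictly decreasing. Its variables are distinct. At least $L=\lceil r/2\rceil$ of them fire at these times in the same network. There are at most $2(2d)^r$ choices of the path, the $L$ variables and the network. By Lemma 2 the probability is at most

$$2(2d)^r\,2^{r+K+2}\,\eta^{r/4-K/2}=8\,(2\eta^{-1/2})^{K}\,(4d\eta^{1/4})^r .$$

Take $\eta=(4de^\beta)^{-4}$ and choose $h$ by (1). The bound becomes $8(32d^2e^{2\beta})^{\lceil T/h\rceil}e^{-\beta r}$. ■

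A radius of $O(T+\log(1/\epsilon))$ therefore gives error $\epsilon$. On graphs of polynomial growth, one such simulation has expected cost polynomial in $T$ and $\log(1/\epsilon)$.

The theorem also gives a distributed simulation. Let every variable compute its own trajectory from its neighborhood of radius $O(T+\log(k/\delta))$. With probability at least $1-\delta$, all the results agree with the global trajectory.

#### Complexity of the Truncated MC Algorithm

On general graphs a fixed radius would add a power of $1/\epsilon$ to the cost. We avoid this with the random truncation of Rhee and Glynn [12]. Let $Y_r$ be the indicator of $s_o(T)=v$ in $\mathcal N_r$. One sample is produced as follows:

1. **Draw** $r\ge1$ with probability $\pi_r=(1-\frac1{2d})(2d)^{-(r-1)}$.
2. **Simulate** $\mathcal N_r$ and $\mathcal N_{r-1}$ with the same random numbers.
3. **Return** $Z=Y_0+(Y_r-Y_{r-1})/\pi_r$.

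**Theorem 2** *Fix $d$ and a finite collection of time densities. The probability $P(s_o(T)=v)$ can be estimated to within $\epsilon$, with probability at least $1-\delta$, at worst-case cost $O(e^{c'T}\epsilon^{-2}\log(2/\delta))$. The constants depend only on $d$ and the collection.*

**Proof.** The expectation of $Z$ telescopes to $P(s_o(T)=v)$. Theorem 1 with $e^\beta=4d$ gives

$$\operatorname{Var}Z\le\sum_{r\ge1}\frac{P(Y_r\ne Y_{r-1})}{\pi_r}\le4Ae^{cT}\sum_{r\ge1}2^{-(r-1)}=8Ae^{cT}.$$

The network $\mathcal N_r$ has at most $2d^r$ variables, and $\sum_r\pi_rd^r$ is finite. By Lemma 1, one sample has expected cost $O(1+T)$.

Average $\lceil80Ae^{cT}/\epsilon^2\rceil$ samples. Abandon the run and return 0 if its cost reaches ten times the bound on its expectation. By Chebyshev's and Markov's inequalities, the answer is within $\epsilon$ with probability at least $4/5$. Take the median of $O(\log(2/\delta))$ runs. ■

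### 3.3 Exact MC Algorithm for Bounded Densities

We now let the densities vary freely with the variable and the state, subject only to the bound $\lambda$.

**Theorem 3** *Suppose all holding-time densities are at most $\lambda$, and $\lambda T\ge2$. Put*

$$R=\frac{d\,(\lambda T)^2}{\log(\lambda T)}.$$

*There is an absolute constant $C$ for which the following hold.*

*(a) The trajectory of $o$ on $[0,T]$ can be sampled exactly at expected cost at most $e^{CR}$. Its laws in the full network and in $\mathcal N_r$ differ by at most $e^{CR-r}$ in total variation.*

*(b) Suppose also that each variable uses only mixtures of $m$ unimodal densities bounded by $\lambda$, which may differ between variables. Then (a) holds with $R=md\lambda T$.*

Part (b) covers uniform, lognormal and truncated Gaussian densities, Gamma densities of shape at least one, and their mixtures. We describe the algorithm and prove two lemmas before proving the theorem.

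#### The Algorithm

Rescale time so that $\lambda=1/2$, and put $n=\lceil T\rceil\ge4$. A clock survives to age $a\le1$ with probability at least $1/2$. At such an age, both its hazard rate and the conditional density of its expiry time are at most 1.

Give each variable $i$ a unit-rate Poisson process $\Pi_i$ with uniform marks, and uniform numbers $U_i(0),U_i(1),\dots$, all independent. Generate the process as follows.

- From a reset until the next integer time, use **thinning**. At a point of $\Pi_i$, variable $i$ fires with probability equal to its current hazard rate. The new value has the law of $y$ given that $\tau$ equals the current age.
- At an integer time $g$, if $i$ was reset in $(g-1,g]$, use $U_i(g)$ to **schedule** its clock. That is, draw $(y,\tau)$ conditioned on $\tau$ exceeding the age. The variable follows this schedule until its next reset.

By thinning and the redrawing property, the trajectory has the correct law. At each integer time $b$, every variable $i$ has a scheduled expiry time $e_i(b)>b$.

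The *checkpoints* of $i$ are the integers, the points of $\Pi_i$, and the times $e_i(b)$ that lie in $(b,b+1)$. Almost surely $i$ fires only at its noninteger checkpoints.

For a checkpoint $t$ of $i$, the procedure $\mathrm{Eval}(i,t)$ returns the value of $i$ at time $t$ and the time of its latest firing. For integer $t$ it also returns the schedule and generates $\Pi_i\cap(t,t+1)$. For $t=0$ it needs only the initial values of $C[i]$. For $t>0$ it works as follows:

1. **Find the checkpoints.** For each $u\in C[i]$, call $\mathrm{Eval}(u,\lceil t\rceil-1)$. This reveals the last checkpoint $t_u<t$ of $u$.
2. **Find the values.** For each $u\in C[i]$, call $\mathrm{Eval}(u,t_u)$. This reveals the values of $C[i]$ just before $t$ and the latest reset of $i$.
3. **Update** $i$ at time $t$ by the rules above.

Results are stored, so each call is executed once. Times strictly decrease along the recursion and there are finitely many checkpoints in $[0,n]$, so the recursion ends. The call $\mathrm{Eval}(o,n)$ determines the trajectory of $o$.

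#### Density of Checkpoints

We attach a label from $\{*,0,\dots,n-1\}$ to each noninteger checkpoint. A time $t$ *fits* $(i,*)$ if $t\in\Pi_i$. It *fits* $(i,g)$ if, with $b=\lfloor t\rfloor$, the following hold:

- $g\le b$ and $t=e_i(b)$;
- variable $i$ was reset in $(g-1,g]$;
- variable $i$ does not fire in $(g,b]$.

Further resets of $i$ by its parents are allowed.

**Lemma 3** *Fix distinct variables $v_1,\dots,v_L$ and labels $g_1,\dots,g_L$. For every Borel set $B\subseteq(0,n)^L$, the expected number of tuples $(t_1,\dots,t_L)\in B$ with each $t_j$ fitting $(v_j,g_j)$ is at most the volume of $B$.*

**Proof.** It suffices to treat a product of intervals $I_j\subseteq(b_j,b_j+1)$ with integer $b_j$. Let $J$ be the set of indices with numerical labels. We may assume $g_j\le b_j$ for $j\in J$. Condition on all Poisson processes and marks.

Consider an auxiliary run with the same random numbers. For $j\in J$, forbid $v_j$ to fire in $(g_j,b_j]$. Record its resets, but leave $U_{v_j}(g_j),\dots,U_{v_j}(b_j)$ unread until time $b_j$. At that time, find the integer $g'$ such that its latest reset lies in $(g'-1,g']$, and abort if $g'<g_j$. Otherwise use $U_{v_j}(g')$ to draw the schedule exactly as it would have been drawn at time $g'$. Abort unless the expiry time lies in $I_j$.

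The index $g'$ is determined by numbers already read, and $U_{v_j}(g')$ is not among them. The expiry time has conditional density at most 1. The run therefore passes this test with conditional probability at most $|I_j|$, and passes all tests with probability at most $\prod_{j\in J}|I_j|$.

If the true run has a fitting time in every $I_j$ with $j\in J$, the prohibitions remove none of its firings. The auxiliary run then has the same trajectory and passes every test.

Finally, multiply by the numbers of points of $\Pi_{v_j}$ in $I_j$ for $j\notin J$, and take expectations. The result is at most $\prod_j|I_j|$. ■

Summing over all labels would give a range of order $dn^2$. The reset rule restricts the labels of neighboring variables, and this saves a logarithm. Call a word over $\{*,0,\dots,n-1\}$ *admissible* if it has no three consecutive letters that are numbers with the middle one strictly larger than both others.

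**Lemma 4** *The number $N_s$ of admissible words of length $s$ is at most $2\sqrt n\,(4n/\log n)^s$.*

**Proof.** Call a letter a *separator* if it is $*$, or if it is a number equal to the preceding letter. The separators divide the word into stretches, which may be empty. A stretch has no equal neighbors and no peak, so it strictly decreases and then strictly increases. It is therefore determined by two subsets of $\{0,\dots,n-1\}$ whose sizes add up to its length.

The word is determined by its stretches and by which of the two kinds each separator is. With $Y=(1+y)^{2n}$, this gives

$$\sum_sN_sy^s\le Y\sum_{j\ge0}(2yY)^j .$$

Take $y=\log n/(4n)$. Then $Y\le\sqrt n$ and $2yY\le\log n/(2\sqrt n)<1/2$. The right side is at most $2\sqrt n$. ■

#### Complexity of the Exact MC Algorithm

**Proof of Theorem 3.** A *chain* of length $L$ consists of distinct variables $o=w_0,w_1,\dots,w_L$ with $w_{j+1}\in C(w_j)$, together with checkpoints $t_j$ of $w_j$ satisfying $n>t_1>\dots>t_L\ge0$.

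Every executed call $\mathrm{Eval}(u,t)$ with $u\ne o$ is the end of a chain. To see this, take the sequence of calls leading to it and erase loops, keeping the last occurrence of each retained variable.

Fix a path $w_0,\dots,w_L$. We label the noninteger times of a chain on this path. Poisson points receive the label $*$. For an integer $b$, let $a_j^b$ be the last firing time of $w_j$ in $(0,b]$, rounded up to an integer. Put $a_j^b=0$ if there is no such firing or if $j=L+1$. A scheduled time $t_j\in(b,b+1)$ receives the label

$$g_j=\max(a_j^b,\ a_{j+1}^b).$$

Firings of $w_j$ and of $w_{j+1}$ both reset $w_j$, so $t_j$ fits $(w_j,g_j)$.

Suppose three consecutive times are scheduled and lie in $(b,b+1)$. Then $g_{j-1}\ge a_j^b$ and $g_{j+1}\ge a_{j+1}^b$, so $g_j\le\max(g_{j-1},g_{j+1})$. Hence the labels within each unit interval form an admissible word.

For $b=0,\dots,n-1$, let $s_b$ be the number of times of the chain in $(b,b+1)$. Let $z_b\in\{0,1\}$ indicate whether $b$ itself is one of its times. Given these numbers, the ordered noninteger times range over a set of volume $\prod_b1/s_b!$. By Lemma 3, the expected number of chains on the path is at most

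$$\mu_L=\sum_{\sum_b(s_b+z_b)=L}\ \prod_{b=0}^{n-1}\frac{N_{s_b}}{s_b!}.$$

Put $\theta=ed$. Lemma 4 gives

$$\sum_L\theta^L\mu_L=\Big[(1+\theta)\sum_s\frac{N_s\theta^s}{s!}\Big]^n\le\Big[2\sqrt n\,(1+\theta)\,e^{4\theta n/\log n}\Big]^n=e^{O(dn^2/\log n)}. \tag{2}$$

There are at most $d^L$ paths of length $L$, and $o$ has $O(n)$ checkpoints in expectation. So the expected number of executed calls is $e^{O(R)}$. Each has cost $O(d)$, apart from fresh Poisson points, of which it generates at most one in expectation. This proves the cost bound.

By (2), a call at distance $r$ or more occurs with probability at most $\sum_{L\ge r}d^L\mu_L\le e^{O(R)-r}$. Without such a call the algorithm runs identically on $\mathcal N_r$. This proves (a).

For (b), label a scheduled checkpoint instead by the integer $g$ at which its schedule was drawn. Let $f_1,\dots,f_m$ be the densities of its variable. Given the marked Poisson processes and all earlier draws, the expiry time drawn at $g$ has density at $t$ at most

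$$2\sum_{l=1}^m\ \sup_{[t-g,\,t-g+1]}f_l .$$

These bounds multiply over distinct variables, by conditioning in the order of the draws.

On a unit interval, the supremum of $f_l$ is at most its integral plus its variation. Its total variation is at most $2\lambda=1$. The displayed bound therefore sums over $g$ to at most $4m$. Including the Poisson points, we may replace $N_s$ by $(1+4m)^s$. The sum in (2) becomes $e^{O(mdn)}$, and the rest of the proof is unchanged. ■

### 3.4 A Matching Lower Bound

Both the range and the cost in Theorem 3(a) are optimal up to the constant multiplying $R$.

**Theorem 4** *There are absolute constants $c,x_0>0$ with the following property. Let $d\ge2$, $\lambda T\ge x_0$ and $R=d(\lambda T)^2/\log(\lambda T)$. There is a tree network with root $o$, at most $d$ parents per variable, and holding-time densities at most $\lambda$, such that:*

*(a) All leaves have distance at least $cR$. Changing their initial values can change the probability of a given value of $o$ at time $T$ from $0$ to at least $0.99$.*

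*(b) Suppose an algorithm estimates this probability to within $1/3$, with success probability at least $2/3$ for all initial values of the leaves. Then for some initial values it inspects at least $e^{cR}$ variables in expectation.*

**Proof.** Rescale so that $\lambda=1$, and let $T$ be large. During the first half of the horizon, variables try to set their clocks for narrow windows in the second half. A signal then passes through these windows by cancelling clocks.

*Parameters.* Put

$$\ell=\lceil5\log T\rceil,\quad H=\frac T{4\ell},\quad K=\lfloor H\rfloor-3,\quad \kappa=\Big\lceil\frac d{16}\Big\rceil,\quad p=\frac{0.95}\kappa,\quad w=\frac3{\kappa K},$$

$$Q=\Big\lfloor\frac T{12w(2\ell+1)}\Big\rfloor,\qquad D=Q(2\ell+1).$$

Then $w\le1$ and $6/K\le dw\le48/K$. Both $D$ and $Q\log T$ are of order $dT^2/\log T$. Moreover

$$1-(1-w)^K\ge1-e^{-3/\kappa}\ge(1-e^{-3})/\kappa\ge p,$$

so we can choose $w'\le w$ with $1-(1-w')^K=p$.

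*The tree.* Edges point toward the root, and every variable has its own parents in the preceding layer. Layer 0 consists of frozen leaves. Layers $1,\dots,D$ form $Q$ stages. A stage is one layer of *relays*, followed by $\ell$ pairs consisting of a layer of *guards* and a layer of *carriers*. Relays and guards have $d$ parents, and carriers have $\kappa$.

Five layers of binary *collectors* complete the tree. Those in the first layer have $d$ parents and the others have two. The first collector layer thus has 16 members.

Layer $j\in\{1,\dots,D\}$ has the *window* $[t_j,t_j+w]$, where $t_j=T/2+3jw$. In every stage, the $i$th of the $2\ell$ guard and carrier layers also has the *slot* $[(i-1)H,iH]$. All stages use their slots in parallel.

*Keeping time.* The value of each variable below the collectors consists of a status and a time stamp, which is initially 0. At a reset, the variable estimates the current time by the largest stamp $\hat t$ held by itself or a parent. If its clock then expires after time $\tau$, its new stamp is $\hat t+\tau$, rounded down to a multiple of $\gamma=w/(D(K+2))$.

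Under the rules below, no variable fires more than $K+2$ times. By induction, the stamp of the $a$th firing of a variable in layer $j$ is too small by at most $\gamma((j-1)(K+2)+a)\le w$. At a reset at time $t$ we therefore have $t-w\le\hat t\le t$.

To *aim* at a future interval $[a,b]$ means to draw $\tau$ uniformly from $[a-\hat t,b-\hat t]$. The resulting expiry time lies in $[a,b+w]$.

*Rules.* Leaves are either *on* or *asleep*. All other variables start asleep. In every case not listed, and in unreachable configurations, we set $\tau=\infty$.

- An asleep **relay** with a parent that is on aims at its window with probability $w$. If that clock expires, the relay turns on.
- A **guard** or **carrier** with a parent that is on draws $\tau=\infty$. This rule takes precedence over the next two.
- An asleep guard aims at the first unit interval of its slot, and on expiry it becomes *trying*. An asleep carrier does the same, provided exactly one of its parents is trying.
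- A trying variable aims at its window with probability $w'$, and turns on if that clock expires. Otherwise it draws $\tau$ uniformly from $[0,1]$, and records a failure on expiry. After $K$ failures it becomes *spent*.
- An asleep **collector** with a parent that is on draws $\tau$ uniformly from $[0,1]$, and turns on when the clock expires.

A variable that wakes does so within the first two time units of its slot. All its failures occur at least one unit before the slot ends. Its parents have therefore finished their attempts before it wakes, and they can reset it again only by turning on.

The two parts of a trying variable's clock law have disjoint supports, so every density is at most 1. Variables in layer $j$ turn on only during $[t_j,t_j+2w]$, which ends before the next window begins. Layer $D$ finishes by time $3T/4+2$, and the collectors finish by time $3T/4+7\le T$.

*Propagation.* Call a variable *armed* if it is still trying at the end of its slot. A variable that wakes is armed with probability $p$, independently of its ancestors. The rules have three consequences.

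- A relay with a parent that is on turns on with probability $w$, because only its last reset matters.
- A guard turns on exactly when it is armed and none of its parents turns on.
- A carrier turns on exactly when one and only one of its guards is armed, the carrier itself is armed, and some parent of that guard turns on.

If all leaves are asleep, no relay, carrier or collector ever turns on. In particular the root stays asleep.

Now turn each leaf on independently with probability $s_0=T^{-Q}/(3d)$. For a layer of leaves, relays or carriers, let $u/d$ be the probability that a given member is eventually on, and put $\bar u=\min(u,1/3)$. Members of a layer are independent. At least one of $d$ members is on with probability at least $1-e^{-u}\ge\frac56\bar u$.

For the next layer of relays, the corresponding quantity $u'$ satisfies

$$u'\ge dw\cdot\tfrac56\bar u\ge\bar u/T .$$

For a guard and carrier pair it satisfies $u'\ge d\alpha\cdot\frac56\bar u$, where $\alpha=\kappa p^2(1-p)^{\kappa-1}$. If $\kappa=1$, then $d\alpha\ge2(0.95)^2>1.8$. If $\kappa\ge2$, then $d\ge8\kappa$ and $d\alpha\ge8(0.95)^2/e>1.8$. In both cases $u'\ge1.5\,\bar u$.

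Since $1.5^\ell\ge T^2$, a whole stage takes $\bar u$ to at least $\min(1/3,T\bar u)$. After $Q$ stages we have $u\ge1/3$. The root turns on if any of the $16d$ final carriers does, and this has probability at least $1-e^{-16/3}>0.99$. Some fixed choice of the leaves does at least as well, which proves (a).

*Inspections.* By Markov's inequality, with probability at least $0.9$ the random leaves give a network whose root turns on with probability at least $0.9$. The algorithm therefore answers above $1/2$ with probability at least $0.6$ on the random network. When all leaves are asleep, it does so with probability at most $1/3$.

Run it on both inputs with the same random numbers. The runs agree until it inspects a leaf that is on. Let $N$ be its expected number of inspections when all leaves are asleep. Then $s_0N\ge0.6-1/3>1/4$, so $N\ge T^Q\ge e^{cR}$. ■

Each variable in this construction has a number of values polynomial in $d$ and $\lambda T$. Moving the mass at infinity to a uniform law on $[2T,2T+1/\lambda]$ gives every time model a finite mean, as assumed in [7], and changes nothing before time $T$.

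The exponential dependence on $T$ in Theorem 2 is also necessary. In a binary tree of collectors of depth $\lfloor T\rfloor$, a single leaf that is on turns the root on by time $T$. Deciding whether such a leaf exists takes $\Omega(2^T)$ inspections.

## 4 Conclusions

State prediction in sparse factored semi-Markov processes is a local problem. For every finite collection of time densities, influence has a finite speed and the cost of Monte Carlo inference does not depend on the size of the network. If the densities are only required to share a bound $\lambda$, the worst-case range of influence is $\Theta(d(\lambda T)^2/\log(\lambda T))$, and the optimal cost is exponential in that range.

Two questions remain open. For unbounded densities we obtain an unbiased estimator, but no exact sampler. Our lower bound lets the next value of a variable record its holding time. We do not know whether influence can still accelerate when the time densities remain bounded after conditioning on the next value.
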